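\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\Pm}{P_{\mathrm{mix}}}
\newcommand{\cH}{\mathcal{H}^{\alpha}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{NN}_U}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ua}{\underline{\alpha}}

\title{Improving the Rate of Wasserstein Distributionally Robust Mixup\\ by Mixing All Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup and Wasserstein distributionally robust optimization (W-DRO) are two common ways to protect neural networks against perturbed inputs. For networks trained with both, Hu, Jin, Mukherjee and Paschalidis bounded the excess robust Mixup risk by $(\log n/n)^{\alpha/(2\alpha+d)}+\rho^2$, where $\alpha>d/2$ is the smoothness, $d$ the dimension and $\rho$ the Wasserstein radius. Their estimator mixes disjoint pairs of observations. We show that mixing all pairs with $\mathrm{Beta}(a,a)$ weights lowers the effective dimension from $d$ to $(d-2a)_+$. For strongly convex losses and input densities bounded above and below, variation-regularized networks under a H\"older constraint attain $n^{-2\alpha/(2\alpha+d-2a)}+\rho^2$ when $a<d/2$, and $n^{-1}+\rho^2$ when $a>d/2$. The exponent is more than twice the earlier one and exceeds that of ordinary nonparametric regression. We prove matching minimax lower bounds. For $a<d/2$ we also prove that every method restricted to disjoint pairs is polynomially slower.
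\end{abstract}

\section{Introduction}

Neural networks that are accurate on clean inputs often fail once those inputs are slightly corrupted. One remedy changes the training data. Mixup \citep{zhang2018} trains on random convex combinations of pairs of examples and of their labels. Its effect has been explained as a form of regularization \citep{carratino2022,zhang2021}, and it provably reduces the sample complexity of some linear classification problems \citep{oh2023}.

A second remedy changes the objective. W-DRO minimizes the largest expected loss over a Wasserstein ball of radius $\rho$. To first order this penalizes the input gradient of the loss, which is known as variation regularization \citep{gao2024}. For $\alpha$-smooth targets in dimension $d$ and Lipschitz losses, \citet{liu2024} bounded the adversarial excess risk of norm-constrained networks by $n^{-\alpha/(3\alpha+2d)}$, up to logarithms. \citet{liu2025} obtained rates for W-DRO regression of the classical form $n^{-2\alpha/(2\alpha+d)}$ \citep{stone1982}, again up to logarithms. The classical rate is also the sampling term in the minimax theory of adversarial regression \citep{pengyang2025,peng2026}. None of these works involves Mixup.

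\citet{hu2025} combined the two remedies in their DRO-Augment framework. Their main theorem concerns ReQU networks trained with the variation-regularized loss on $n/2$ mixed samples, formed from disjoint pairs. For $\alpha>d/2$, it bounds the excess robust risk under the Mixup distribution by a multiple of
\begin{equation}\label{eq:old}
\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}+\rho\sqrt{\frac{\log n}{n}}+\rho^2 .
\end{equation}
They mention that all pairs could be treated with U-statistics, but expect nothing new from doing so.

We find that using all pairs changes the exponent. When an observation is mixed with every other one, its influence is spread over a region whose diameter is proportional to the weight of its partners. It affects a spatial scale $h$ mainly through partners of weight at most $h$, and $\mathrm{Beta}(a,a)$ gives such weights probability of order $h^a$. The variance at scale $h$ therefore falls from $h^{-d}/n$ to $h^{2a-d}/n$.

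We make three contributions.
\begin{enumerate}
\item For strongly convex losses and regular input densities, we improve \eqref{eq:old} to $n^{-2\alpha/(2\alpha+(d-2a)_+)}+\rho^2$, with a logarithmic factor only at $a=d/2$. The result also covers a range of $\alpha$ below $d/2$ (Theorem~\ref{thm:main}).
\item We show that for $a\ne d/2$ this rate is minimax optimal, for all radii up to the order at which $\rho^2$ becomes the leading term (Theorem~\ref{thm:lower}(i)).
\item We show that for $a<d/2$ no estimator based on disjoint pairs can improve on $n^{-2\alpha/(2\alpha+d-a)}$ (Theorem~\ref{thm:lower}(ii)).
\end{enumerate}

\section{Method}\label{sec:method}

We keep the objective and the notion of risk of \citet{hu2025}. We change their estimator in two ways: all pairs are mixed, and the network is required to stay close to the H\"older ball.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent with law $P$ on $[0,1]^d\times\mathcal Y$, where $\mathcal Y$ is a convex subset of a Euclidean space. For every ordered pair $i\ne j$, draw an independent $\lambda_{ij}\sim\mathrm{Beta}(a,a')$ and set
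\[
Z_{ij}=\lambda_{ij}Z_i+(1-\lambda_{ij})Z_j,\qquad
\Un\varphi=\frac1{n(n-1)}\sum_{i\ne j}\varphi(Z_{ij}).
\]
By symmetry we may assume $0<a\le a'$. Each $Z_{ij}$ has the same law $\Pm$. For $0\le\rho\le1$ and a real-valued predictor $f$ on $\Omega=[-1,2]^d$, define the robust loss and the variation-regularized loss by
\[
\ell^\rho_f(x,y)=\sup_{|x'-x|\le\rho}\ell(f(x'),y),\qquad
V_f(x,y)=\ell(f(x),y)+\rho\,|\nabla_x\ell(f(x),y)|,
\]
where $|\cdot|$ is the Euclidean norm. The robust Mixup risk is $D(f)=\Pm\ell^\rho_f$. This is the $W_\infty$ risk denoted $D_{\Pm,\rho}(f)$ by \citet{hu2025}.

Let $\alpha>2$ and let $\ua$ be the largest integer strictly below $\alpha$. The H\"older ball $\cH$ consists of the functions on $\mathbb R^d$ whose partial derivatives of order at most $\ua$ are bounded by $1$, and whose derivatives of order $\ua$ are $(\alpha-\ua)$-H\"older with constant $1$ for the maximum norm. The target $f_*$ is a minimizer of $D$ over $\cH$, which exists by compactness. It need not minimize $D$ over all functions.

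Let $\cC$ be the set of $C^1$ functions on $\Omega$ for which $|f|$, $|\nabla f|$ and the Lipschitz constant of $\nabla f$ are at most $G$. Let $\NN$ be the set of $f\in\cC$ such that
\begin{itemize}
\item $f$ is a network in the rescaled input $(x+\one)/3$, with activation $u\mapsto\max(u,0)^2$, depth at most $L$, and at most $U$ nonzero weights, all in $[-1,1]$;
\item $\sup_\Omega|f-f'|\le\epsilon_U:=C_*U^{-\alpha/d}$ for some $f'\in\cH$.
\end{itemize}
The second requirement is the new one. It is convex in $f$ and does not depend on $P$. We fix $L,G,C_*,U_0$ large enough in terms of $(\alpha,d)$. Then $\cH\subset\cC$, and by Lemma~\ref{lem:approx}, for $U\ge U_0$,
\begin{equation}\label{eq:dense}
\text{every member of $\cH$ is within $\epsilon_U$ of a member of $\NN$, uniformly on $\Omega$.}
\end{equation}
Our estimator is any measurable $\hat f\in\NN$ with
\begin{equation}\label{eq:est}
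\Un V_{\hat f}\le\inf_{f\in\NN}\Un V_f+\frac1n .
\end{equation}

\section{Generalization Analysis}

We use the following assumptions, in which $\ell'$ is the derivative in the first argument.
\begin{itemize}
\item[(A1)] On $[-G,G]\times\mathcal Y$, the loss is measurable, $|\ell|$ and $|\ell'|$ are at most $L_\ell$, and $\ell'(\cdot,y)$ is $L_\ell$-Lipschitz.
\item[(A2)] For some $\mu>0$, $\ \ell(v,y)\ge\ell(u,y)+\ell'(u,y)(v-u)+\mu(v-u)^2$ for all $u,v\in[-G,G]$ and $y\in\mathcal Y$.
\item[(A3)] $X$ has a density on $[0,1]^d$ that lies between two positive constants.
\end{itemize}
Both (A1) and (A2) hold for the cross-entropy loss $\log(1+e^u)-yu$ with $y\in[0,1]$, and for the squared loss with bounded labels. We assume no smoothness of the density of $X$ or of the conditional law of $Y$.

\subsection{Variation-Regularized Approximation of W-DRO}

We need only the following elementary case of the expansion of \citet{gao2024}.

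\begin{proposition}\label{prop:taylor}
Under (A1), all $f,f'\in\cC$ satisfy, pointwise,
\[
|\ell^\rho_f-V_f|\le C\rho^2,\qquad |\ell^\rho_f-\ell^\rho_{f'}|\le L_\ell\sup_\Omega|f-f'|.
\]
\end{proposition}

\begin{proof}
The gradient of $x\mapsto\ell(f(x),y)$ is $L_\ell(G^2+G)$-Lipschitz. On a ball of radius $\rho$, this function is therefore within $C\rho^2$ of its linearization at the center, whose maximum over the ball is $V_f$. The second claim follows from $|\ell'|\le L_\ell$.
\end{proof}

\subsection{Generalization Error Bound for Neural Networks}

Define the effective dimension and the rate by
\[
d_*=(d-2a)_+,\qquad
r_n=\begin{cases}n^{-2\alpha/(2\alpha+d_*)},&a\ne d/2,\\ n^{-1}(\log n)^{d+2},&a=d/2.\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and
\begin{equation}\label{eq:range}
\alpha>\max\Big\{2,\ \frac{d_*}{2},\ \frac{d-d_*}{2}\Big\},
\end{equation}
which holds for every $a$ if $\alpha>\max\{2,d/2\}$. For all $n\ge2$, $U\ge U_0$, $\rho\in[0,1]$ and $s\ge1$, with probability at least $1-3e^{-s}-Cn^{-c}$,
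\[
|D(\hat f)-D(f_*)|+\Pm(\hat f-f_*)^2\le C\Big(r_n+\frac sn+U^{-\alpha/d}+\rho^2\Big).
\]
The same bound, without $s/n$, holds in expectation. In particular, if $a<d/2$ and $U\ge r_n^{-d/\alpha}$, then with probability at least $1-Cn^{-c}$,
\[
|D(\hat f)-D(f_*)|\le C\Big(n^{-\frac{2\alpha}{2\alpha+d-2a}}+\rho^2\Big).
\]
The constants $c,C>0$ depend only on $\alpha,d,a,a',G,C_*$ and the constants in (A1)--(A3).
\end{theorem}

\begin{remark}
For uniform mixing ($a=a'=1$) with $d=4$ and $\alpha=3$, the exponent in \eqref{eq:old} is $3/10$, the classical regression exponent is $3/5$, and ours is $3/4$. This does not contradict the lower bounds of \citet{stone1982} or \citet{pengyang2025}. As in \citet{hu2025}, the risk is evaluated under $\Pm$, while the data come from $P$. The smoothness requirement is also relaxed: for $a=d/4$ and $d\ge8$, condition \eqref{eq:range} reads $\alpha>d/4$.
\end{remark}

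\begin{remark}
Two known ideas lie behind the proof. Convolutions can be estimated faster than their factors by averaging over all pairs \citep{frees1994,gine2007}. Fast rates for minimizers of U-statistics can be derived by treating the two terms of the Hoeffding decomposition separately \citep{clemencon2008}. We also use offset processes \citep{liang2015} and the rescaling argument for star-shaped classes \citep{bartlett2005}. What is new is the multiscale analysis of the Beta mixing kernel that produces $d-2a$, its extension to the nonsmooth gradient penalty, and the lower bounds.
\end{remark}

\citet{hu2025} do not assume (A2) or (A3). Their approximation lemma also requires $\alpha>2$, and (A1) spells out the smoothness of the loss behind the term $\rho^2$. Without (A2) and (A3), our estimator still improves on \eqref{eq:old} once $U$ is large. This follows from a standard entropy argument, which we record for comparison.

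\begin{proposition}\label{prop:slow}
Assume only (A1) and $\alpha>\max\{2,d/2\}$. For $U\ge U_0$ and $s\ge1$, with probability at least $1-e^{-s}$,
\[
|D(\hat f)-D(f_*)|\le C\big(\sqrt{s/n}+U^{-\alpha/d}+\rho^2\big).
\]
Without (A2), no estimator can improve on the order $n^{-1/2}$ in general, even under (A3).
\end{proposition}

\subsection{Minimax Lower Bounds}

In the next theorem, estimators may use auxiliary randomness. They take values in $\cC$ when $\rho>0$, and are unrestricted when $\rho=0$.

\begin{theorem}\label{thm:lower}
Let $\ell(u,y)=(u-y)^2$ and $\mathcal Y=[-1,2]$. Let $\alpha>2$ and $\alpha\ge\min\{a,d/2\}$, and let $\mathcal P$ be the set of laws with $X$ uniform on $[0,1]^d$. There is $c>0$ such that the following hold for all $n\ge2$.
\begin{enumerate}
\item[(i)] If $0\le\rho\le c\,n^{-\alpha/(2\alpha+d_*)}$, every estimator $\tilde f$ based on $Z_1,\dots,Z_n$ satisfies
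\[
\sup_{P\in\mathcal P}\E\big[D(\tilde f)-D(f_*)\big]\ge c\,n^{-\frac{2\alpha}{2\alpha+d_*}}.
\]
\item[(ii)] If $a<d/2$ and $\rho=0$, every estimator $\tilde f$ based only on $(Z_{2i-1,2i},\lambda_{2i-1,2i})_{i\le n/2}$ satisfies
\[
\sup_{P\in\mathcal P}\E\big[D(\tilde f)-D(f_*)\big]\ge c\,n^{-\frac{2\alpha}{2\alpha+d-a}}.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) applies to the estimator of \citet{hu2025} with any choice of network class. So Theorem~\ref{thm:main} cannot be obtained by a sharper analysis of that estimator, even under (A2) and (A3).
\end{remark}

\section{Conclusion and Discussion}

For strongly convex losses and regular input densities, the robust Mixup risk has the minimax rate of a regression problem in dimension $(d-2a)_+$, and variation-regularized training on all pairs attains it. Our estimator uses $n(n-1)$ mixed samples and a larger, more constrained network than that of \citet{hu2025}, and we do not address how to solve \eqref{eq:est}. Since $\Pm$ depends on $a$, the faster rate for larger $a$ does not by itself imply a smaller risk on unmixed data. We leave open the exact logarithmic factor at $a=d/2$, and whether the term $\rho^2$ can be reduced for large radii.

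\appendix

\section{Notations}

The constants $c,C>0$ may change from line to line and never depend on $n,U,\rho$ or $s$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. For functions of $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(\Pm)$. The empirical law of $Z_1,\dots,Z_n$ is $P_n$.

Let $\pi$ be the average of the laws of $\lambda_{12}$ and $1-\lambda_{12}$. Since $a\le a'$, its density is bounded above and below by multiples of $(t(1-t))^{a-1}$. If $t\sim\pi$ and $Z,Z'\sim P$ are independent, then $(\tilde X,\tilde Y)=(1-t)Z+tZ'$ has law $\Pm$. Under (A3), $\omega$ is the density of $\tilde X$ and $\omega_t$ is its density given $t$. We put $\omega_\circ(u)=\prod_{i\le d}u_i(1-u_i)$, and $\bar v=\min(v,1-v)$ for $v\in[0,1]$.

With $T_t\varphi(z)=\E\varphi((1-t)z+tZ')$ and $T=\int T_t\,\pi(dt)$, the Hoeffding decomposition reads
\[
\nu:=\Un-\Pm=\nu_1+\nu_2,\qquad \nu_1(\varphi):=2(P_n-P)T\varphi .
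\]
Finally, $\mathcal Q_j$ is the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$.

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{belomestny2023}, Theorem 2]\label{lem:approx}
Let $\alpha>2$ and $H>0$. There is $C=C(\alpha,d,H)$ with the following property. For every $f$ on $[0,1]^d$ with $\alpha$-H\"older norm at most $H$ and every integer $K\ge2$, some ReQU network $f_K$ has depth at most $C$, has at most $CK^d$ nonzero weights, all in $[-1,1]$, and satisfies $\|f-f_K\|_\infty\le CK^{-\alpha}$ and $\|f-f_K\|_{C^{1,1}}\le CK^{2-\alpha}$.
\end{lemma}

Applying this to $x\mapsto f(3x-\one)$ with $K\asymp U^{1/d}$ gives \eqref{eq:dense}.

\begin{lemma}[\citealp{delapena1999}, Section 3.2 and Theorem 3.5.3]\label{lem:chaos}
Let $\varepsilon_i$ be independent Rademacher variables, independent of the data.
\begin{enumerate}
\item[(i)] If $W_1,\dots,W_M$ are Rademacher sums or homogeneous Rademacher chaoses of order two, then $\|\max_l|W_l|\|_2\le C\log(2M)\max_l\|W_l\|_2$.
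\item[(ii)] If $H_1,\dots,H_M$ are bounded symmetric kernels with $\E H_l(z,Z)=0$ for all $z$, then
\[
\Big\|\max_l\Big|\sum_{i\ne j}H_l(Z_i,Z_j)\Big|\Big\|_2\le C\Big\|\max_l\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_jH_l(Z_i,Z_j)\Big|\Big\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{bousquet2002}]\label{lem:bousquet}
Let $\Phi$ be a class of functions, separable in the supremum norm, with $|\varphi|\le b$ and $P\varphi^2\le v$ for all $\varphi\in\Phi$. Then $W=\sup_\Phi|(P_n-P)\varphi|$ satisfies $W\le2\E W+C(\sqrt{vs/n}+bs/n)$ with probability at least $1-e^{-s}$.
\end{lemma}

The reduction in dimension comes from part (ii) of the next lemma.

\begin{lemma}\label{lem:kernel}
Assume (A3).
\begin{enumerate}
\item[(i)] Uniformly in $t\in(0,1)$, $\omega_t(u)\asymp\prod_i\min(1,\bar u_i/\bar t\,)$. Consequently $c\,\omega_\circ\le\omega\le C$ and $\omega(u)\ge c(\min_i\bar u_i)^a$.
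\item[(ii)] Let $0<b\le a$ and $b<d/2$. For every cube $Q\subset[0,1]^d$ of side $\eta$,
\[
\int\min\{1,(\eta/t)^{d/2}\}\,\pi(dt)\le C\eta^b,\qquad \|T\one_Q(Z)\|_2\le C\eta^{d/2+b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For two independent uniform variables on $[0,1]$, the combination with weights $1-t$ and $t$ has density $\min(1,\bar u/\bar t\,)/(1-\bar t\,)$. Taking products and using (A3) gives the first claim. Each factor $\min(1,\bar u_i/\bar t\,)$ lies between $u_i(1-u_i)$ and $1$, and all factors equal $1$ when $t\le\min_i\bar u_i$. Integrating over $t$ gives the other claims.

(ii) The density of $\pi$ is at most $Ct^{b-1}$ on $(0,1/2]$. The integral is thus at most
\[
C\int_0^\eta t^{b-1}dt+C\eta^{d/2}\int_\eta^\infty t^{b-1-d/2}dt+C\eta^{d/2}\le C\eta^b.
\]
By (A3) and (i), $T_t\one_Q\le C\min\{1,(\eta/t)^d\}$ and $\E T_t\one_Q(Z)=\int_Q\omega_t\le C\eta^d$. Hence $\|T_t\one_Q(Z)\|_2\le C\eta^{d/2}\min\{1,(\eta/t)^{d/2}\}$, and Minkowski's inequality finishes the proof.
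\end{proof}

\begin{lemma}\label{lem:max}
If $|\varphi_l|\le F$ for $l\le M$, with $F$ bounded, then
\[
\big\|\max_l|\nu_1(\varphi_l)|\big\|_2\le C\log(2M)\frac{\|TF(Z)\|_2}{\sqrt n},\qquad
\big\|\max_l|\nu_2(\varphi_l)|\big\|_2\le C\log(2M)\frac{(\Pm F^2)^{1/2}}{n}.
\]
\end{lemma}

\begin{proof}
For $\nu_1$, symmetrize, apply Lemma~\ref{lem:chaos}(i) given the data, and use $|T\varphi_l|\le TF$.

For $\nu_2$, let $K_\varphi(z,z')=\int\varphi((1-t)z+tz')\pi(dt)$ and $H_\varphi(z,z')=K_\varphi(z,z')-T\varphi(z)-T\varphi(z')+\Pm\varphi$. Then
\[
n(n-1)\nu_2(\varphi)=\sum_{i\ne j}\big\{\varphi(Z_{ij})-\E[\varphi(Z_{ij})\mid Z_i,Z_j]\big\}+\sum_{i\ne j}H_\varphi(Z_i,Z_j).
\]
Given $Z_1,\dots,Z_n$, the terms of the first sum are independent and centered. Symmetrization and Lemma~\ref{lem:chaos}(i) bound the $L^2$ norm of its maximum over $l$ by $Cn\log(2M)(\Pm F^2)^{1/2}$. Both parts of Lemma~\ref{lem:chaos} give the same bound for the second sum. Indeed, $|H_{\varphi_l}(z,z')|\le K_F(z,z')+TF(z)+TF(z')+\Pm F$, and by Jensen's inequality this envelope has $L^2(P\otimes P)$ norm at most $4(\Pm F^2)^{1/2}$.
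\end{proof}

Let $k>0$ and $N\ge2$. We say that a random linear functional $\xi$ on bounded Borel functions on $[0,1]^d$ has \emph{type $(k,N)$} if $|\xi(g)|\le C\|g\|_\infty$ and
\begin{equation}\label{eq:type}
\big\|\max_{l\le M}|\xi(g_l)|\big\|_2\le C\log(2M)\,\Delta_j,\qquad \Delta_j:=2^{-j(d-k/2)}N^{-1/2},
\end{equation}
whenever $Q\in\mathcal Q_j$ and $|g_l|\le\one_Q$ for all $l$. Under (A3), Lemmas~\ref{lem:kernel} and~\ref{lem:max} show that for every fixed bounded function $w(x,y)$, and every $b$ as in Lemma~\ref{lem:kernel}(ii),
\begin{equation}\label{eq:types}
g\mapsto\nu_1(wg)\text{ has type }(d-2b,\,n),\qquad g\mapsto\nu_2(wg)\text{ has type }(d,\,n^2).
\end{equation}

\begin{lemma}\label{lem:multi}
Assume (A3), let $\xi$ have type $(k,N)$, and fix $\kappa>0$. Then
\begin{align}
\E\sup_{g\in\cH}\big\{|\xi(g)|-\kappa\|g\|^2\big\}&\le C
\begin{cases}N^{-2\alpha/(2\alpha+k)},&k<2\alpha,\\ N^{-\alpha/k}\log N,&k\ge2\alpha,\end{cases}\label{eq:offset}\\
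\E\sup_{f\in\cH}\big|\xi(|\nabla f|)\big|&\le C
\begin{cases}N^{-1/2},&k<2(\alpha-1),\\ N^{-(\alpha-1)/k}\log^2N,&k\ge2(\alpha-1).\end{cases}\label{eq:grad}
\end{align}
\end{lemma}

\begin{proof}
Throughout, $\eta=2^{-j}$ and $\omega_\circ(Q)=\int_Q\omega_\circ$. We work with the weight $\omega_\circ$ because the Mixup density vanishes on the boundary of the cube.

\emph{Step 1: weighted expansion.} By concavity of $v(1-v)$, we have $\omega_\circ\ge4^{-d}\sup_Q\omega_\circ$ on the cube concentric with $Q$ and of half its side. Equivalence of norms on polynomials then gives
\begin{equation}\label{eq:poly}
\omega_\circ(Q)\sup_Q q^2\le C\int_Qq^2\omega_\circ\qquad\text{whenever }\deg q\le\ua .
\end{equation}
Let $\Pi_j$ be the orthogonal projection in $L^2(\omega_\circ)$ onto the functions that are polynomials of degree at most $\ua$ on each cube of $\mathcal Q_j$, and let $\Pi_{-1}=0$. By \eqref{eq:poly}, $\|\Pi_jg\|_\infty\le C\|g\|_\infty$. Comparison with Taylor polynomials gives $\|g-\Pi_jg\|_\infty\le C\eta^\alpha$ for $g\in\cH$.

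For $Q\in\mathcal Q_j$ put $m_Q=\sup_Q|\Pi_jg-\Pi_{j-1}g|$. The differences $\Pi_jg-\Pi_{j-1}g$ are orthogonal, so \eqref{eq:poly} and Lemma~\ref{lem:kernel}(i) give
\[
m_Q\le C\eta^\alpha,\qquad \sum_j\sum_{Q\in\mathcal Q_j}\omega_\circ(Q)m_Q^2\le C\int g^2\omega_\circ\le C\|g\|^2 .
\]
Let $\Xi_Q=\sup\{|\xi(q\one_Q)|:\deg q\le\ua,\ \sup_Q|q|\le1\}$. Expanding $q$ in monomials rescaled to $Q$ and using \eqref{eq:type}, we get $\|\Xi_Q\|_2\le C\Delta_j$.

\emph{Step 2: proof of \eqref{eq:offset}.} Since $|\xi(g)|\le\sum_{j,Q}m_Q\Xi_Q$,
\[
|\xi(g)|-\kappa\|g\|^2\le\sum_{j,Q}\big(m_Q\Xi_Q-c\,\omega_\circ(Q)m_Q^2\big)\le C\sum_{j,Q}\min\Big\{\eta^\alpha\Xi_Q,\ \frac{\Xi_Q^2}{\omega_\circ(Q)}\Big\}.
\]
The right side does not depend on $g$. For $\theta\in[0,1)$, the expectation of each minimum is at most $C(\eta^\alpha\Delta_j)^{1-\theta}(\Delta_j^2/\omega_\circ(Q))^\theta$. By Jensen's inequality,
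\[
\sum_{Q\in\mathcal Q_j}\omega_\circ(Q)^{-\theta}\le\eta^{-d(1+\theta)}\int\omega_\circ^{-\theta}\le C_\theta\,\eta^{-d(1+\theta)}.
\]
With $h=N^{-1/(2\alpha+k)}$, level $j$ therefore contributes at most
\[
C_\theta\,\eta^{\alpha(1-\theta)}\big(\eta^{-k/2}N^{-1/2}\big)^{1+\theta}=C_\theta\,h^{2\alpha}(\eta/h)^{\alpha(1-\theta)-k(1+\theta)/2}.
\]
Suppose $k<2\alpha$. For $\eta\le h$ take $\theta=0$, which makes the last exponent positive. For $\eta>h$ take a fixed $\theta$ near $1$, which makes it negative. Both geometric series sum to at most $Ch^{2\alpha}$.

If $k\ge2\alpha$, drop the offset and stop the expansion at a level $J$ with $2^J\asymp N^{1/k}$. This gives the bound $C\sum_{j\le J}\eta^{\alpha-k/2}N^{-1/2}+C2^{-J\alpha}\le CN^{-\alpha/k}\log N$.

\emph{Step 3: proof of \eqref{eq:grad}.} The function $|\nabla f|$ need not be differentiable, so we expand inside the norm. On each cube of $\mathcal Q_j$, let $p_j$ be the Taylor polynomial of $\nabla f$ of degree $\ua-1$ at the center, and let $p_{-1}=0$. Then $|\nabla f-p_j|\le C\eta^{\alpha-1}$. For $Q\in\mathcal Q_j$, the function $\eta^{1-\alpha}(|p_j|-|p_{j-1}|)\one_Q$ belongs to
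\[
\mathcal G_Q=\big\{\eta^{1-\alpha}(|p|-|p'|)\one_Q:\ |p|,|p'|\le C\text{ and }|p-p'|\le C\eta^{\alpha-1}\text{ on }Q\big\},
\]
where $p,p'$ range over vector polynomials of degree at most $\ua-1$.

The members of $\mathcal G_Q$ are bounded by $C$. They depend on a bounded number of bounded rescaled coefficients, with Lipschitz constant $C\eta^{1-\alpha}$ for the supremum norm. So $\mathcal G_Q$ has $2^{-l}$-nets of log-cardinality at most $C(1+j+l)$. Write each member as a point of the net for $l=0$ plus a series of differences between points of successive nets, the $l$-th difference being bounded by $3\cdot2^{-l}\one_Q$. Then \eqref{eq:type} gives
\[
\E\sup_{g\in\mathcal G_Q}|\xi(g)|\le C\Delta_j\sum_{l\ge0}2^{-l}(1+j+l)\le C(1+j)\Delta_j .
\]
Summing over cubes and over levels $j\le J$,
\[
\E\sup_{f\in\cH}|\xi(|\nabla f|)|\le CN^{-1/2}\sum_{j\le J}(1+j)2^{-j(\alpha-1-k/2)}+C2^{-J(\alpha-1)}.
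\]
Let $J\to\infty$ if $k<2(\alpha-1)$, and take $2^J\asymp N^{1/k}$ otherwise.
\end{proof}

\section{Risk Bound Proof}

We prove Theorem~\ref{thm:main}. Choose $f\in\cH$ with $\sup_\Omega|\hat f-f|\le\epsilon_U$, and put
\[
g=f-f_*,\qquad w_*(x,y)=\ell'(f_*(x),y),\qquad \Lambda_f=w_*g+\rho|w_*|\,(|\nabla f|-|\nabla f_*|).
\]
The weight $w_*$ is bounded and does not depend on the data. We have
\[
V_f-V_{f_*}=\Lambda_f+\big[\ell(f,y)-\ell(f_*,y)-w_*g\big]+\rho\big(|\ell'(f,y)|-|w_*|\big)|\nabla f|.
\]
The bracket lies between $\mu g^2$ and $L_\ell g^2/2$. The last term is at most $C\rho|g|\le\mu g^2/2+C\rho^2$ in absolute value. By Proposition~\ref{prop:taylor},
\begin{equation}\label{eq:sandwich}
\Lambda_f+\tfrac\mu2g^2-C\rho^2\ \le\ \ell^\rho_f-\ell^\rho_{f_*}\ \le\ \Lambda_f+Cg^2+C\rho^2,
\end{equation}
and the same holds for every other member of $\cH$.

For $\theta\in(0,1]$, the function $f_*+\theta g$ lies in $\cH$, and $\Lambda_{f_*+\theta g}\le\theta\Lambda_f$ by convexity of the norm. The optimality of $f_*$ and \eqref{eq:sandwich} give $0\le\theta\Pm\Lambda_f+C\theta^2\|g\|^2+C\rho^2$. Taking $\theta$ to be a small constant, we obtain
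\begin{equation}\label{eq:foc}
\Pm\Lambda_f\ge-\tfrac\mu4\|g\|^2-C\rho^2 .
\end{equation}
Define
\[
\begin{cases}
B_1=|D(\hat f)-D(f)|+\|\hat f-f\|^2,\\[2pt]
B_2=\big(\Un(\ell^\rho_f-\ell^\rho_{f_*})\big)_+,\\[2pt]
B_3=\big(|\nu(w_*g)|+\frac\mu2|\nu(g^2)|-\frac\mu8\|g\|^2\big)_+,\\[2pt]
B_4=\rho\,\big|\nu\big(|w_*|(|\nabla f|-|\nabla f_*|)\big)\big|.
\end{cases}
\]
Applying $\Un=\Pm+\nu$ to the left inequality in \eqref{eq:sandwich} gives
\[
\Pm\Lambda_f+\tfrac{3\mu}8\|g\|^2\le B_2+B_3+B_4+C\rho^2 .
\]
Together with \eqref{eq:foc}, this bounds both $\|g\|^2$ and $\Pm\Lambda_f$ above by $C(B_2+B_3+B_4+\rho^2)$. Since $D(f)\ge D(f_*)$, the right inequality in \eqref{eq:sandwich} now yields
\begin{equation}\label{eq:decomp}
|D(\hat f)-D(f_*)|+\|\hat f-f_*\|^2\le C(B_1+B_2+B_3+B_4+\rho^2).
\end{equation}
Below we use \eqref{eq:range} in the equivalent form
\begin{equation}\label{eq:range2}
\alpha>2,\qquad d_*<2\alpha,\qquad d<2\alpha+d_* .
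\end{equation}

\subsection{Bound for $B_1$ and $B_2$}\label{sec:B12}

Proposition~\ref{prop:taylor} gives $B_1\le C\epsilon_U$. By \eqref{eq:dense}, some $f^\dagger\in\NN$ is within $\epsilon_U$ of $f_*$. By \eqref{eq:est} and Proposition~\ref{prop:taylor}, $\Un\ell^\rho_{\hat f}\le\Un\ell^\rho_{f^\dagger}+C\rho^2+1/n$. Replacing $\hat f$ by $f$ and $f^\dagger$ by $f_*$ costs at most $2L_\ell\epsilon_U$. Hence
\[
B_1+B_2\le C(\epsilon_U+\rho^2+1/n).
\]

\subsection{Bound for $B_3$}

Both $g/2$ and $g^2/C$ belong to $\cH$, and $\|g^2\|\le2\|g\|$. For a small constant $\kappa>0$, it follows that
\[
B_3\le C\sum_{w\in\{w_*,1\}}\big(S_1(w)+S_2(w)\big),\qquad S_i(w):=\sup_{q\in\cH}\big\{|\nu_i(wq)|-\kappa\|q\|^2\big\}\ge0 .
\]

\emph{The degenerate part.} By \eqref{eq:types} and \eqref{eq:offset},
\[
\E S_2(w)\le Cn^{-\min\{4\alpha/(2\alpha+d),\,2\alpha/d\}}\log n .
\]
Since $d<2\alpha+d_*$, both exponents are strictly larger than $2\alpha/(2\alpha+d_*)$. Hence $\E S_2(w)\le Cr_nn^{-c}$, and by Markov's inequality $S_2(w)\le r_n$ with probability at least $1-Cn^{-c}$.

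\emph{The linear part, in expectation.} We claim that $\E S_1(w)\le Cr_n$ for every fixed $\kappa$. If $a<d/2$, this follows from \eqref{eq:types} with $b=a$ and from \eqref{eq:offset}, because $0<d_*<2\alpha$.

Suppose $a\ge d/2$. Let $p_t(x,\cdot)\le Ct^{-d}$ be the density of $(1-t)x+tX'$. Conditioning on $X'$, we can write $T_t(wq)(z)=\int q(u)\,k_t(z,u)\,du$, where $k_t$ does not depend on $q$ and $|k_t(z,u)|\le Cp_t(x,u)$. Since $\E p_t(X,u)=\omega_t(u)$, we have $\E k_t(Z,u)^2\le Ct^{-d}\omega_t(u)$. Define
\[
\Theta_t=\Big(\int\frac{\{(P_n-P)k_t(\cdot,u)\}^2}{\omega_\circ(u)}\,du\Big)^{1/2},\qquad \Theta=\int_{t>n^{-1/a}}\Theta_t\,\pi(dt).
\]
Lemma~\ref{lem:kernel}(i) gives $\int\omega_t/\omega_\circ\le C\log^d(1/\bar t\,)$. By Minkowski's inequality,
\[
\|\Theta\|_2\le Cn^{-1/2}\int_{t>n^{-1/a}}t^{-d/2}\log^{d/2}(1/\bar t\,)\,\pi(dt)\le C\sqrt{r_n},
\]
because the integral is bounded for $a>d/2$ and is $O((\log n)^{d/2+1})$ for $a=d/2$. The remaining values of $t$ have $\pi$-mass at most $C/n$. So the Cauchy--Schwarz inequality gives $|\nu_1(wq)|\le C\|q\|\Theta+C/n$. Thus $S_1(w)\le C(\Theta^2+1/n)$, which proves the claim.

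\emph{The linear part, with high probability.} Let $W=\sup\{|\nu_1(wq)|:q\in\cH,\ \|q\|\le R\}$. The claim, applied with $\kappa/3$, gives $\E W\le\kappa R^2/3+Cr_n$. By Jensen's inequality, $P(T(wq))^2\le C\|q\|^2$. Take $R^2=C'(r_n+s/n)$ with $C'$ large. By Lemma~\ref{lem:bousquet}, with probability at least $1-e^{-s}$,
\[
W\le\tfrac23\kappa R^2+C\big(r_n+R\sqrt{s/n}+s/n\big)\le\kappa R^2 .
\]
If $q\in\cH$ and $\|q\|>R$, then $Rq/\|q\|\in\cH$. On the same event, therefore, $|\nu_1(wq)|\le\kappa R\|q\|\le\kappa\|q\|^2$ for all such $q$. Hence $S_1(w)\le\kappa R^2$.

Altogether, $\E B_3\le Cr_n$, and $B_3\le C(r_n+s/n)$ with probability at least $1-2e^{-s}-Cn^{-c}$.

\subsection{Bound for $B_4$}

Let $S_i'=\sup_{q\in\cH}|\nu_i(|w_*||\nabla q|)|$, so that $B_4\le2\rho(S_1'+S_2')$. By \eqref{eq:types} and \eqref{eq:grad},
\[
\E S_2'\le Cn^{-\min\{1,\,2(\alpha-1)/d\}}\log^2n\le C\sqrt{r_n}\,n^{-c},
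\]
because \eqref{eq:range2} gives $2(\alpha-1)/d>\alpha/d>\alpha/(2\alpha+d_*)$.

For $S_1'$ with $a\ge d/2$, take $b=d/2-1/4$ in \eqref{eq:types}. Then \eqref{eq:grad} gives $\E S_1'\le Cn^{-1/2}$. With $a<d/2$, take $b=a$ to get $\E S_1'\le C(n^{-1/2}+n^{-(\alpha-1)/d_*}\log^2n)$. Here $(\alpha-1)/d_*>\alpha/(2\alpha+d_*)$, since this is equivalent to $2\alpha(\alpha-1)>d_*$, which follows from \eqref{eq:range2}. In both cases $\E S_1'\le C\sqrt{r_n}$, and so $\E B_4\le C(\rho^2+r_n)$.

Changing one observation changes $S_1'$ by at most $C/n$. We apply McDiarmid's inequality to $S_1'$ and Markov's inequality to $S_2'$. With probability at least $1-e^{-s}-Cn^{-c}$,
\[
B_4\le C\rho\sqrt{r_n+s/n}\le C(\rho^2+r_n+s/n).
\]
Inserting the four bounds in \eqref{eq:decomp} proves the first two statements of Theorem~\ref{thm:main}. The last follows with $s=1+\log n$. \qed

\subsection{Bound without (A2) and (A3)}

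We prove Proposition~\ref{prop:slow}. Section~\ref{sec:B12} uses only (A1). With $W=\sup_{q\in\cH}|\nu(\ell^\rho_q)|$, we have $0\le D(f)-D(f_*)\le B_2+2W$.

Averaging over permutations of the indices writes $\Un$ as an average of empirical measures, each of $\lfloor n/2\rfloor$ independent draws from $\Pm$. By Proposition~\ref{prop:taylor} and the entropy bound for H\"older balls, the class $\{\ell^\rho_q:q\in\cH\}$ has $\epsilon$-entropy at most $C\epsilon^{-d/\alpha}$ in the supremum norm. Dudley's entropy bound then gives $\E W\le Cn^{-1/2}\int_0^1\epsilon^{-d/(2\alpha)}d\epsilon\le Cn^{-1/2}$ \citep[Theorems 2.7.1 and 2.14.1]{vdv1996}. Each $Z_i$ changes $W$ by at most $C/n$, and each $\lambda_{ij}$ by at most $C/n^2$. McDiarmid's inequality proves the upper bound.

For the lower bound, take $\rho=0$ and $\ell(u,y)=-uy$. Let $X$ be uniform, and let $Y\in\{-1,1\}$ be independent of $X$ with mean $\pm\theta$, where $\theta=cn^{-1/2}$. Then $f_*=\pm1$. The absolute excess risks of a predictor $\tilde f$ under the two laws are $\theta|1\mp\Pm\tilde f|$, and their sum is at least $2\theta$. For small $c$, the two laws of the sample are within total variation distance $1/2$. So one of the two expected errors is at least $\theta/2$. \qed

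\section{Lower Bound Proof}

We prove Theorem~\ref{thm:lower} with a hypercube prior, as in Assouad's method \citep{tsybakov2009}. The target $f_*$ has no explicit form, so we compare the estimator with an explicit member of $\cH$. Throughout, $\epsilon\in(0,1]$ is a small constant to be chosen last, and the constants $c,C,c_1$ do not depend on it.

\subsection{Construction}

For part (i), take
\[
h=\begin{cases}\big(2\lceil n^{1/(2\alpha+d_*)}\rceil\big)^{-1},&a<d/2,\\ 1/2,&a\ge d/2,\end{cases}\qquad A^2=\frac{\epsilon}{nh^d},\qquad\delta=Ah^a .
\]
Then $\delta^2\asymp\epsilon\,n^{-2\alpha/(2\alpha+d_*)}$. Also $\delta\le C\sqrt\epsilon\,h^\alpha$ and $A\le C\sqrt\epsilon$, so we may assume $A\le1/2$.

Tile $[1/4,3/4]^d$ by $M=(2h)^{-d}$ cubes $Q_k$ of side $h$ with centers $x_k$. Let $0\le\psi\le1$ be smooth, compactly supported in $(-1/2,1/2)^d$, and equal to $1$ on $[-1/4,1/4]^d$. Put $\psi_k=\psi((\cdot-x_k)/h)$. For $\sigma$ uniform on $\{-1,1\}^M$, put $m_\sigma=A\sum_k\sigma_k\psi_k$.

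Let $0\le\chi\le1$ be smooth, compactly supported in $(0,1)^d$, and equal to $1$ on $[1/4,3/4]^d$. Fix $\gamma\in(0,1]$ so small that some $f_0\in\frac12\cH$ equals $\gamma x^{(1)}$ on $\Omega$, where $x^{(1)}$ is the first coordinate. Under $P_\sigma$, $X$ is uniform and
\[
Y=f_0(X)+\chi(X)S,\qquad S\in\{-1,1\},\qquad\E[S\mid X]=m_\sigma(X).
\]
The trend $f_0$ and the cutoff $\chi$ serve only to control the gradient penalty. The norm $\|\cdot\|$ does not depend on $\sigma$.

Write $\E_\sigma$ for expectation over a fresh mixed pair from $P_\sigma$. Since $f_0$ is linear on $\Omega$,
\[
\zeta:=\tilde Y-f_0(\tilde X)=(1-t)\chi(X)S+t\chi(X')S'.
\]
Let $v_{k,t}$ be the density of the measure $\E[\psi_k(X)\one\{(1-t)X+tX'\in\cdot\}]$. By symmetry of $\pi$,
\[
\E_\sigma[\zeta g(\tilde X)]=\sum_k\sigma_k\langle g,\phi_k\rangle,\qquad \phi_k:=\frac{2A}{\omega}\int(1-t)\,v_{k,t}\,\pi(dt).
\]
The density $v_{k,t}$ has integral at most $h^d$, and is bounded by $\min\{(h/t)^d,(1-t)^{-d}\}\le C\min\{1,(h/t)^d\}$. Hence
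\begin{equation}\label{eq:v}
\int v_{k,t}^2\le Ch^d\min\{1,(h/t)^d\}.
\end{equation}
On its support, $\min_i\bar u_i\ge(1-t)/4$, and so $\omega\ge c(1-t)^a$ there by Lemma~\ref{lem:kernel}(i). Minkowski's inequality gives
\begin{equation}\label{eq:phi}
\|\phi_k\|\le CAh^{d/2}\int(1-t)^{1-a/2}\min\{1,(h/t)^{d/2}\}\,\pi(dt)\le C\delta h^{d/2}.
\end{equation}
For $a<d/2$, the last step uses Lemma~\ref{lem:kernel}(ii) on $t\le1/2$ and the $\pi$-integrability of $(1-t)^{1-a/2}$ on $t>1/2$. For $a\ge d/2$ it uses $h=1/2$.

If $t\le h/8$ and $\|X-x_k\|_\infty\le h/8$, then $\psi_k(X)=\psi_k(\tilde X)=1$. This event has probability at least $ch^{a+d}$. So, for some $c_1\in(0,1]$,
\begin{equation}\label{eq:signal}
\sum_k\langle\psi_k,\phi_k\rangle\ge c_1\delta .
\end{equation}
Put $g_\sigma=c_1\delta\sum_k\sigma_k\psi_k$. Its H\"older norm is at most $C\delta h^{-\alpha}\le C\sqrt\epsilon$, so $f_\sigma=f_0+g_\sigma\in\cH$ for small $\epsilon$. Let $D_\sigma$ be the risk under $P_\sigma$, and put $J_\sigma(f)=D_\sigma(f)-D_\sigma(f_0)$. Under $P_\sigma$, the excess risk of $\tilde f$ is at least $J_\sigma(\tilde f)-J_\sigma(f_\sigma)$.

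By Proposition~\ref{prop:taylor}, every $f=f_0+g\in\cC$ satisfies
\begin{equation}\label{eq:J}
J_\sigma(f)=\|g\|^2-2\sum_k\sigma_k\langle g,\phi_k\rangle+2\rho\,\E_\sigma\big[|\zeta|\,(|\nabla f(\tilde X)|-\gamma)\big]+O(\rho\|g\|+\rho^2).
\end{equation}
When $\rho=0$, the first two terms give $J_\sigma(f)$ exactly, for every $f$ of finite risk.

\subsection{Bound for the Gradient Penalty}

We show that for all $f_0+g\in\cC$,
\begin{equation}\label{eq:pen}
\big|\E_\sigma[|\zeta|\,\partial_1g(\tilde X)]\big|\le C(\|g\|+\Gamma_\sigma),
\end{equation}
where $\Gamma_\sigma$ does not depend on $g$ and has prior mean at most $C\delta$. With $\beta=(1-t)\chi(X)$ and $\beta'=t\chi(X')$,
\[
\E_\sigma\big[|\zeta|\mid X,X',t\big]=\max(\beta,\beta')+\bar t\,m_\sigma(X)m_\sigma(X').
\]

For the first term, write $\max(\beta,\beta')=q(\beta,\beta')+q(\beta',\beta)$, where $q(\beta,\beta')=\beta\max(\beta,\beta')/(\beta+\beta')$ and $q(0,0)=0$. The function $q$ is $1$-Lipschitz in its first argument and vanishes when that argument is zero. Integration by parts in $X^{(1)}$ therefore has no boundary term, and the factors $1-t$ cancel. It gives
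\[
\big|\E[q(\beta,\beta')\,\partial_1g(\tilde X)]\big|\le\|\partial_1\chi\|_\infty\,\E|g(\tilde X)|\le C\|g\|.
\]
The term $q(\beta',\beta)$ is treated in the same way, using $X'$.

The second term contributes at most $C\Gamma_\sigma$, where $\Gamma_\sigma$ is the total variation norm of the signed measure $\E[\bar t\,m_\sigma(X)m_\sigma(X')\one\{\tilde X\in\cdot\}]$. To bound its prior mean, fix $t$, and let $e_{kl}$ be the density of $\E[\psi_k(X)\psi_l(X')\one\{(1-t)X+tX'\in\cdot\}]$. Then $\int e_{kl}\le h^{2d}$. Also $0\le e_{kl}\le(2h)^d$, because one of $t$ and $1-t$ is at least $1/2$. Separate the diagonal terms and use orthogonality of the products $\sigma_k\sigma_l$, $k<l$, to get
\[
\E\int\Big|\sum_{k,l}\sigma_k\sigma_le_{kl}\Big|\le Mh^{2d}+\Big(\sum_{k<l}\int(e_{kl}+e_{lk})^2\Big)^{1/2}\le Ch^{d/2}.
\]
Integrating over $t$ gives $\E\Gamma_\sigma\le CA^2h^{d/2}\le C\delta$, which proves \eqref{eq:pen}.

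We always have $|\nabla f|-\gamma\ge\partial_1g$. For the comparator we also have
\[
|\nabla f_\sigma|-\gamma\le\partial_1g_\sigma+\frac{|\nabla g_\sigma|^2}{2\gamma}\le\partial_1g_\sigma+C\delta,
\]
since $|\nabla g_\sigma|\le C\delta/h$ and $\delta\le Ch^2$. Moreover $\|g_\sigma\|\le c_1\delta$. Averaging \eqref{eq:J} over $\sigma$ and using \eqref{eq:signal} and \eqref{eq:pen}, we obtain
\[
\E J_\sigma(f_\sigma)\le-c_1^2\delta^2+C(\rho\delta+\rho^2).
\]
For the estimator, let $\hat\sigma_k$ be the posterior mean of $\sigma_k$ given the observations. Put $F=\sum_k\hat\sigma_k\phi_k$ and $\tilde g=\tilde f-f_0$. Then \eqref{eq:J} and \eqref{eq:pen} give
\[
\E J_\sigma(\tilde f)\ge\E\big[\tfrac12\|\tilde g\|^2-2\langle\tilde g,F\rangle\big]-C(\rho\delta+\rho^2)\ge-2\E\|F\|^2-C(\rho\delta+\rho^2).
\]
Combining the two bounds,
\begin{equation}\label{eq:bayes}
\sup_{P\in\mathcal P}\E[D(\tilde f)-D(f_*)]\ge c_1^2\delta^2-2\E\|F\|^2-C(\rho\delta+\rho^2).
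\end{equation}
To bound $F$, let $p_\pm$ be the densities of the observations given $\sigma_k=\pm1$. We will use
\begin{equation}\label{eq:hell}
\E\hat\sigma_k^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 .
\end{equation}
The squared Hellinger distance on the right is subadditive over products and jointly convex. So it is at most the number of independent observations times the largest squared distance, for one observation, between two sign vectors that differ only at $k$.

\subsection{Bound for Arbitrary Estimators}

For one observation $(X,Y)$, flipping $\sigma_k$ gives squared Hellinger distance at most $2A^2h^d$. By \eqref{eq:hell}, $\E\hat\sigma_k^2\le2\epsilon$. Given $X_1,\dots,X_n$, the blocks $(\sigma_k,(S_i:X_i\in Q_k))$ are independent across $k$, and the remaining labels are independent of them all. The $\hat\sigma_k$ are thus conditionally independent and centered. By \eqref{eq:phi},
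\[
\E\|F\|^2=\sum_k\E\hat\sigma_k^2\,\|\phi_k\|^2\le C\epsilon\delta^2 .
\]
Choose $\epsilon$ small, and then require $\rho/\delta$ to be small. The right side of \eqref{eq:bayes} is then at least $c_1^2\delta^2/2$, which proves (i).

\subsection{Bound for Disjoint Pairs}

Now $a<d/2$ and $\rho=0$. There is no penalty, so we take $f_0=0$ and $\chi\equiv1$. Set
\[
h=\big(2\lceil n^{1/(2\alpha+d-a)}\rceil\big)^{-1},\qquad A^2=\frac{\epsilon}{nh^{d+a}},\qquad\delta=Ah^a .
\]
Then $\delta^2\asymp\epsilon h^{2\alpha}\asymp\epsilon\,n^{-2\alpha/(2\alpha+d-a)}$, and $A\le1/2$ for small $\epsilon$. The bounds \eqref{eq:v}--\eqref{eq:signal} and \eqref{eq:bayes} remain valid.

We give the estimator more information, namely $(t,\tilde X,S,S')$ for each disjoint pair, where $t=1-\lambda$. The laws of $t$ and $1-t$ are both dominated by twice $\pi$. Relative to the law of $(t,\tilde X)$ times uniform signs, one observation has density
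\[
\E\big[(1+Sm_\sigma(X))(1+S'm_\sigma(X'))\mid t,\tilde X\big]\ge\tfrac14,
\]
where the expectation is over $X,X'$ only. Flipping $\sigma_k$ changes this density by at most $3A\,\E[\psi_k(X)+\psi_k(X')\mid t,\tilde X]$.

We have $\E[\psi_k(X)\mid t,\tilde X]=(v_{k,t}/\omega_t)(\tilde X)$, and $\omega_t\ge c$ on the support of $v_{k,t}$ by Lemma~\ref{lem:kernel}(i). By \eqref{eq:v}, the second moment of this conditional expectation is at most $Ch^d\int\min\{1,(h/t)^d\}\pi(dt)\le Ch^{d+a}$. The same holds for $X'$. Hence \eqref{eq:hell} gives
\[
\E\hat\sigma_k^2\le CnA^2h^{d+a}=C\epsilon .
\]

The $\hat\sigma_k$ need not be orthogonal here. For a constant $K\ge1$, split $\phi_k=\phi_k'+\phi_k''$ according to whether $t\le Kh$ or $t>Kh$ in its definition. We have $0\le\phi_k'\le\phi_k$, and $\phi_k'$ is supported within maximum-norm distance $Kh$ of $Q_k$. Each point lies in at most $CK^d$ of these supports, so
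\[
\E\Big\|\sum_k\hat\sigma_k\phi_k'\Big\|^2\le CK^d\sum_k\E\hat\sigma_k^2\,\|\phi_k\|^2\le CK^d\epsilon\delta^2 .
\]
Restricting the integral in \eqref{eq:phi} to $t>Kh$ gives $\|\phi_k''\|\le CK^{a-d/2}\delta h^{d/2}$. By the conditional Jensen inequality,
\[
\E\Big\|\sum_k\hat\sigma_k\phi_k''\Big\|^2\le\E\Big\|\sum_k\sigma_k\phi_k''\Big\|^2=\sum_k\|\phi_k''\|^2\le CK^{2a-d}\delta^2 .
\]
Thus $\E\|F\|^2\le C(K^d\epsilon+K^{2a-d})\delta^2$, with $C$ independent of $K$. Choose $K$ large and then $\epsilon$ small. The right side of \eqref{eq:bayes} is again at least $c_1^2\delta^2/2$, which proves (ii). \qed

\end{document}
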